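# A Short Regret Proof for Memory Efficient Online Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Acar, Zhu and Saligrama (2021): their memory efficient online meta learner (MOML) has $O(\sqrt T)$ regret on adversarial convex losses with bounded gradients. MOML couples a model, a stored gradient and a state vector. We solve this recursion in closed form, and the theorem then follows by expanding one square. The proof uses no auxiliary regret bound and holds for every comparator and every regularization weight. The same formula gives the sharp constant and the guarantee for stochastic nonconvex losses. A separate argument removes the assumption that the inner problem is solved exactly.

## 1. Introduction

In online meta learning (Finn et al., 2019), tasks arrive one at a time, and a meta model is scored on each task after being adapted to it. The method of Finn et al. retains every past task. Acar et al. (2021) introduced MOML, which keeps only a fixed number of vectors. Their Theorem 1 bounds its regret on convex losses by
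$$O\big(\sqrt T(\|\theta^*\|^2+G^2)\big),$$
where $\theta^*$ is the best meta model in hindsight and $G$ bounds the gradients. We reprove this theorem under the same assumptions.

**Coupled Updates.** Each MOML model is defined implicitly through a regularizer, and the regularizer depends on earlier models and gradients. The usual regret bound for gradient descent therefore does not apply directly.

**Solving the Recursion.** The coupling is linear in the gradients, so the state can be eliminated. What remains is a multiple of the sum of past gradients, with only the last two weights altered. We substitute this expression into the regret. No potential function, per-round descent lemma or estimate on the state is needed.

**Our Contributions.**

- We prove the convex regret theorem from one identity (Proposition 1) and one expanded square (Theorem 1). These two short proofs are the entire argument.
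- From the same identity we obtain the sharp constant and the stochastic nonconvex theorem.
- We extend the convex guarantee to any finite number of inner gradient steps.

### 1.1. Related Work

**Online meta learning.** The algorithm and the rates in Theorems 1 and 2 are due to Acar et al. (2021), which is the closest work. We know of no later proof. Their main text states these theorems without proof, and their supplementary material was not available to us. We therefore offer no line-by-line comparison, and some of our identities may also appear there.

**Online learning.** Our estimates use standard ideas. Splitting regret into a movement term and a one-step look-ahead term is familiar from Kalai and Vempala (2005), and Saha et al. (2012) develop it as a general method. McMahan (2010) analyzes implicit updates by linearizing each loss at the next iterate, as we do.

**Auxiliary sequences.** Absorbing a linear term into the center of a quadratic is the device behind the scaled form of ADMM (Boyd et al., 2011). A related shifted sequence appears in the analysis of FedDyn (Acar, Zhao et al., 2021). Appendices A.2 and A.3 apply the arguments of Ghadimi and Lan (2013) and Zinkevich (2003) to virtual iterates, in the manner of Stich and Karimireddy (2019). All steps are proved below, and no result from these works is assumed.

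## 2. Method

Round $t$ has a task loss $f^t$ and an adaptation map $U^t$. Only the composition $\ell_t=f^t\circ U^t:\mathbb R^d\to\mathbb R$ enters the analysis. The learner outputs $\theta^t$ before seeing $\ell_t$, and its regret against $u\in\mathbb R^d$ is
$$R_T(u)=\sum_{t=1}^T\big(\ell_t(\theta^t)-\ell_t(u)\big).$$
We write
$$g_t=\nabla\ell_t(\theta^{t+1}),\qquad S_t=g_1+\dots+g_t,$$
with $g_t=S_t=0$ for $t\le0$. Note that $g_t$ is evaluated at the updated model.

**MOML Algorithm.** Fix $\alpha>0$ and set $\theta^1=w^1=0$. In round $t$, MOML starts from $\theta^t$ and takes $K$ gradient steps of size $\beta$ on
$$\ell_t(\theta)-\langle g_{t-1},\theta\rangle+\frac\alpha2\|\theta-w^t\|^2. \tag{1}$$
The result is $\theta^{t+1}$. The state then becomes
$$w^{t+1}=\frac12\Big(w^t+\theta^{t+1}-\frac{g_t}{\alpha}\Big). \tag{2}$$

**Proof Intuition.** Up to a constant, the last two terms of Eq. 1 form a single quadratic centered at
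$$c^t=w^t+\frac{g_{t-1}}\alpha .$$
We will see that this center performs gradient descent with a delay of one round.

### 2.1. Analysis of MOML

We use the two standing assumptions of Acar et al. (2021, Section 2.1). First, the losses are differentiable with $\|\nabla\ell_t\|\le G$. Second, the inner loop reaches a stationary point of Eq. 1. This is their Eq. 10:
$$g_t-g_{t-1}+\alpha(\theta^{t+1}-w^t)=0. \tag{3}$$
Both are in force throughout, except that Theorem 3 drops Eq. 3.

**Proposition 1.** *For every $t\ge0$,*
$$\theta^{t+1}=-\frac{S_{t-2}+2g_t}{2\alpha}. \tag{4}$$

*Proof.* The case $t=0$ is the initialization. For $t\ge1$, Eq. 3 says that $\theta^{t+1}+g_t/\alpha=c^t$. Adding $g_t/\alpha$ to both sides of Eq. 2 therefore gives
$$c^{t+1}=\tfrac12(w^t+c^t)=c^t-\frac{g_{t-1}}{2\alpha}.$$
Since $c^1=0$, we have $c^t=-S_{t-2}/(2\alpha)$. Subtracting $g_t/\alpha$ gives Eq. 4. ∎

**Theorem 1.** *Let $\ell_1,\dots,\ell_T$ be convex and possibly adversarial. For every $\alpha>0$ and $u\in\mathbb R^d$,*
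$$R_T(u)\le\alpha\|u\|^2+\frac{5G^2T}{2\alpha}.$$
*In particular, if $\alpha=\Theta(\sqrt T)$ and $\theta^*$ minimizes $\sum_t\ell_t$, then $R_T(\theta^*)=O\big(\sqrt T(\|\theta^*\|^2+G^2)\big)$.*

*Proof.* Since $\ell_t$ is $G$-Lipschitz and convex,
$$\ell_t(\theta^t)-\ell_t(u)\le G\|\theta^t-\theta^{t+1}\|+\langle g_t,\theta^{t+1}-u\rangle. \tag{5}$$
For the first term, Eq. 4 gives
$$\|\theta^t-\theta^{t+1}\|=\frac{\|g_{t-2}-2g_{t-1}+2g_t\|}{2\alpha}\le\frac{5G}{2\alpha}. \tag{6}$$
For the second, expand $\|S_T\|^2$ and use $\sum_t\langle g_t,g_{t-1}\rangle\le\sum_t\|g_t\|^2$, which holds by Cauchy–Schwarz:
$$
\begin{aligned}
\|S_T\|^2&=\sum_{t=1}^T\langle g_t,\,2S_{t-2}+2g_{t-1}+g_t\rangle\\
&\le\sum_{t=1}^T\langle g_t,\,2S_{t-2}+4g_t\rangle
=-4\alpha\sum_{t=1}^T\langle g_t,\theta^{t+1}\rangle .
\end{aligned}\tag{7}
$$
Summing Eq. 5 now yields
$$R_T(u)\le\frac{5G^2T}{2\alpha}-\frac{\|S_T\|^2}{4\alpha}-\langle S_T,u\rangle\le\frac{5G^2T}{2\alpha}+\alpha\|u\|^2,$$
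where the last step is $\|S_T+2\alpha u\|^2\ge0$. ∎

This completes the proof of the main theorem. It applies to each realized sequence of losses, so the adversary may be adaptive. The remaining results are complements, and we prove them in Appendix A.

**The Sharp Constant.** Keeping the slack in Eq. 7 halves the second term of the bound. No smaller constant is possible there.

**Proposition 2.** *In the setting of Theorem 1,*
$$R_T(u)\le\alpha\|u\|^2+\frac{5G^2T}{4\alpha}.$$
*For each even $T$, there are linear losses for which $0$ is a best model in hindsight and $R_T(0)=(5T-6)G^2/(4\alpha)$.*

The example also shows that the condition written $\alpha=O(\sqrt T)$ in the original statement must be read as $\alpha=\Theta(\sqrt T)$.

**Stochastic Nonconvex Losses.** Proposition 1 and Eq. 6 do not use convexity. They also give Theorem 2 of Acar et al. (2021).

**Theorem 2.** *Let the losses be IID, each with an $L$-Lipschitz gradient. Put $F(\theta)=E[\ell_1(\theta)]$ and suppose $\Delta=F(0)-\inf F$ is finite. Then*
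$$\sum_{t=1}^TE\|\nabla F(\theta^t)\|^2\le2\alpha\Delta+\frac{15LG^2T}{4\alpha}.$$

For $\alpha=\Theta(\sqrt T)$, the right side is $O\big(\sqrt T(\Delta+G^2L)\big)$.

**Finitely Many Inner Steps.** A finite inner loop need not satisfy Eq. 3. Acar et al. remark that the residual can be incorporated in their analysis. The next bound requires neither a small residual nor a Lipschitz gradient.

**Theorem 3.** *Let the losses be convex with $\|\nabla\ell_t\|\le G$. Run MOML with any $K\ge1$ and $0<\beta\le1/\alpha$. Without assuming Eq. 3, for every $u$,*
$$R_T(u)\le\Big(\alpha+\frac1{2\beta K}\Big)\|u\|^2+\frac{9G^2T}{\alpha}.$$

Taking $\alpha=\sqrt T$ and $1/(K\sqrt T)\le\beta\le1/\sqrt T$ recovers the rate of Theorem 1, even for $K=1$.

## 3. Conclusion

Under the stationarity assumption, the MOML model is a scaled sum of gradients in which the latest is counted twice and the one before it is omitted. The convex regret theorem follows from this formula by expanding the squared norm of the gradient sum. We have not treated the buffered variant B-MOML or the Polyak–Łojasiewicz corollary of the original paper.

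## A. Appendix

Theorem 1 does not depend on anything in this appendix.

### A.1. Proof of Proposition 2

Put $d_t=g_t-g_{t-1}$. The right side of Eq. 7 exceeds the left side by exactly
$$Q=\sum_{t=1}^T\big(3\|g_t\|^2-2\langle g_t,g_{t-1}\rangle\big)=\|g_T\|^2+\sum_{t=1}^T\big(\|g_t\|^2+\|d_t\|^2\big).$$
The equality in Eq. 6 gives
$$4\alpha G\|\theta^t-\theta^{t+1}\|\le2G\|g_{t-2}\|+4G\|d_t\|\le5G^2+\|g_{t-2}\|^2+\|d_t\|^2 .$$
These terms sum to at most $5G^2T+Q$. When we sum Eq. 5, the two occurrences of $Q$ cancel, leaving
$$4\alpha R_T(u)\le5G^2T-\|S_T\|^2-4\alpha\langle S_T,u\rangle\le5G^2T+4\alpha^2\|u\|^2 .$$

For the example, take $\ell_t(\theta)=(-1)^{t+1}G\theta$ on $\mathbb R$, with $T$ even. The losses sum to zero, so $0$ is a minimizer. By Eq. 4,
$$2\alpha\,\ell_t(\theta^t)=-2g_tg_{t-1}-g_tS_{t-3}.$$
The term $-2g_tg_{t-1}$ equals $2G^2$ for $t\ge2$. The term $-g_tS_{t-3}$ equals $G^2$ for even $t\ge4$. Each vanishes otherwise. Hence
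$$2\alpha R_T(0)=2(T-1)G^2+(T/2-1)G^2=(5T-6)G^2/2. \qquad ∎$$

### A.2. Proof of Theorem 2

By dominated convergence, $\nabla F=E[\nabla\ell_1]$. Thus $\nabla F$ is $L$-Lipschitz and bounded by $G$.

Let $z^t=-S_{t-1}/(2\alpha)$, so that $z^1=0$ and $z^{t+1}=z^t-g_t/(2\alpha)$. Smoothness of $F$ gives
$$\langle\nabla F(z^t),g_t\rangle\le2\alpha\big(F(z^t)-F(z^{t+1})\big)+\frac{LG^2}{4\alpha}.$$
By Eq. 4, $\theta^t-z^t=(g_{t-2}-g_{t-1})/(2\alpha)$, so $\|\nabla F(\theta^t)-\nabla F(z^t)\|\le LG/\alpha$. By Eq. 6, $\|\nabla\ell_t(\theta^t)-g_t\|\le5LG/(2\alpha)$. Replacing the two factors of the inner product in turn, we obtain
$$\langle\nabla F(\theta^t),\nabla\ell_t(\theta^t)\rangle\le2\alpha\big(F(z^t)-F(z^{t+1})\big)+\frac{15LG^2}{4\alpha}.$$
Since $\ell_t$ is independent of $\theta^t$, the left side has expectation $E\|\nabla F(\theta^t)\|^2$. Sum over $t$ and use $F(z^1)-F(z^{T+1})\le\Delta$. ∎

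### A.3. Proof of Theorem 3

Put $q=\alpha\beta\in(0,1]$, $\rho=(1-q)^K$ and $\lambda=\rho/(1-\rho)$. Since $\rho(1+Kq)\le(1-q^2)^K\le1$, we have $\lambda\le1/(Kq)$.

In round $t$, denote the inner iterates by $x_1=\theta^t,\dots,x_{K+1}=\theta^{t+1}$, and let $h_k=\nabla\ell_t(x_k)$. A gradient step on Eq. 1 reads
$$x_{k+1}-w^t=(1-q)(x_k-w^t)+q\,\frac{g_{t-1}-h_k}{\alpha}. \tag{8}$$

**The iterates stay near the state.** Let $B_t$ be the closed ball of radius $2G/\alpha$ about $w^t$. If $\theta^t\in B_t$, then Eq. 8 keeps every $x_k$ in $B_t$. By Eq. 2, the vector
$$\theta^{t+1}-w^{t+1}=\tfrac12(\theta^{t+1}-w^t+g_t/\alpha)$$
then has norm at most $3G/(2\alpha)$, so $\theta^{t+1}\in B_{t+1}$. Since $\theta^1=w^1$, these inclusions hold in every round.

**A virtual iterate performs gradient descent.** The weights $p_k=q(1-q)^{K-k}/(1-\rho)$, for $1\le k\le K$ and with $0^0=1$, are nonnegative and sum to one. Let $\bar h_t=\sum_kp_kh_k$. Unrolling Eq. 8 gives
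$$\theta^{t+1}-w^t=\rho(\theta^t-w^t)+(1-\rho)\frac{g_{t-1}-\bar h_t}\alpha,$$
or equivalently
$$\lambda(\theta^{t+1}-\theta^t)+(\theta^{t+1}-w^t)=\frac{g_{t-1}-\bar h_t}{\alpha}.$$
By Eq. 2, $\theta^{t+1}-w^t=2(w^{t+1}-w^t)+g_t/\alpha$. Hence, with
$$y^t=\frac{\lambda\theta^t+2w^t+g_{t-1}/\alpha}{\lambda+2},\qquad\gamma=\frac1{\alpha(\lambda+2)},$$
we have $y^1=0$ and $y^{t+1}=y^t-\gamma\bar h_t$. Moreover $\|y^t-w^t\|\le\frac{2\lambda+1}{\lambda+2}\cdot\frac G\alpha$, so $y^t\in B_t$.

**Regret.** The points $\theta^t$, $x_k$ and $y^t$ all lie in $B_t$, which has diameter $4G/\alpha$. Therefore
$$\ell_t(\theta^t)-\ell_t(u)\le G\|\theta^t-x_k\|+\langle h_k,x_k-u\rangle\le\langle h_k,y^t-u\rangle+\frac{8G^2}\alpha .$$
Average over $k$ with weights $p_k$, and substitute
$$\langle\bar h_t,y^t-u\rangle=\frac{\|y^t-u\|^2-\|y^{t+1}-u\|^2}{2\gamma}+\frac\gamma2\|\bar h_t\|^2 .$$
Summing over $t$ gives
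$$R_T(u)\le\frac{\|u\|^2}{2\gamma}+\Big(\frac\gamma2+\frac8\alpha\Big)G^2T.$$
Finally, $1/(2\gamma)=\alpha+\alpha\lambda/2\le\alpha+1/(2\beta K)$ and $\gamma\le1/(2\alpha)$. ∎
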